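\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumerate}

\numberwithin{equation}{section}
\newtheorem{theorem}[equation]{Theorem}
\newtheorem{lemma}[equation]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[equation]{Definition}
\newtheorem{remark}[equation]{Remark}

\title{A short proof of the connectedness bounds for weighted consensus
division of graphical cakes between two agents}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A weighted consensus division splits a cake between two agents so that both
value the shares at exactly the prescribed entitlements. Hanke and Pires
showed that, for a finite graph with non-atomic valuations, few connected
pieces suffice: at most $h+1$ per agent for a tree of height $h$, at most
$r+2$ per agent for a connected graph of radius $r$, and at most $s+2r+4$ in
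total for a graph with $s$ components of radius at most $r$.

We give a short, self-contained proof of all three bounds. We keep their plan
of cutting a depth-first tracing at two points. The cuts come from comparing
the maximum and minimum of a periodic function, and the pieces are counted by
one observation, with no induction on the height and no unfolding of the cake
into a tree.

Finally, for every $h\geq1$ we give a tree of minimal height $h$ and two
valuations for which every consensus division with equal entitlements has at
least $2h+2$ connected pieces in total. This answers a question of Hanke and
Pires.
\end{abstract}

\section{Introduction}\label{intro}

Two people who share a resource, traditionally a cake, may disagree about
what its parts are worth. If one cuts and the other chooses, each secures at
least half by her own estimate, but they need not agree that the split is
even. Austin \cite{Au} showed that two moving knives can produce a split that
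both regard as exactly even, which is known as a \textbf{consensus division}.
In a \textbf{weighted consensus division}, the agreed values are instead
prescribed entitlements $t$ and $1-t$. On a circular cake such a division can
be made with one arc per agent, by the two-agent case of a theorem of
Stromquist and Woodall \cite{SW}; see also \cite{F}.

A network of roads or cables is better described by a graph than by a circle.
Bei, Elkind, Segal-Halevi and Suksompong \cite{BESS} studied how closely
proportionality can be approached on such \textbf{graphical cakes} with a
given number of connected pieces. Yuen and Suksompong \cite{YS} studied envy,
and showed along the way that the edges of a tree of height $h$ can be laid
along a line so that every interval corresponds to at most $h+1$ connected
pieces. Hanke and Pires \cite{HP} bounded the number of connected pieces in a
weighted consensus division. They trace the cake depth-first, regard the
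tracing as a circle, and cut that circle twice by a moving knife argument. To
count the pieces, they first treat stars. They then treat trees by two
inductions on the height, one for a single cut and one for two cuts, each
with cases according to where the cuts fall. Other graphs are unfolded into
trees and glued back together.

This paper gives a shorter proof of their results. The use of two cuts on a
depth-first tracing is theirs, and our count is a cyclic form of the bound of
Yuen and Suksompong. The simplification is in how the two steps are proved.
First, we position the knives by the \emph{average} of the two valuations.
The circular case then reduces to a classical fact about periodic functions,
and needs neither densities nor a special rule for intervals of value zero.
Second, we ask where the tracing first enters each connected piece of a
share. This can only be at the start of the share, at a root, or at a vertex
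on the way from the root to that start. This observation replaces the star
case, both inductions and the unfolding, and it applies in the same way to
both agents and to disconnected cakes.

Section~\ref{setup} describes the tracing, and Section~\ref{circle} finds the
two cuts. For two agents with non-atomic valuations on a finite graph, we
then prove the following, without relying on any result quoted above.

\begin{itemize}
\item For arbitrary entitlements, each agent needs at most two connected
pieces of a star, at most $h+1$ of a tree of height $h$, and at most $r+2$ of
a connected graph of radius $r$ (Section~\ref{connected}). These are
Theorems 4.1, 5.3 and 6.2 of \cite{HP}.
\item For arbitrary entitlements, a graph with $s$ components of radius at
most $r$ needs at most $s+2r+4$ connected pieces in total
(Section~\ref{general}). This is Theorem 7.1 of \cite{HP}, and we also
recover its bounds for the individual agents.
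\item For every $h\geq1$, some tree of minimal height $h$, with suitable
valuations and equal entitlements, needs $2h+2$ connected pieces in total
(Section~\ref{sharp}). This answers the question in \cite[Remark 5.4]{HP},
and is not used in the proof of the upper bounds.
\end{itemize}

\noindent We do not decide whether $r+2$ can be lowered to $r+1$ for all
connected graphs.

\section{Setup}\label{setup}

We use the model of \cite{BESS,HP}. A \textbf{graphical cake} is a finite
graph $G$ without isolated vertices, in which each edge is regarded as a
closed interval. Loops and parallel edges are allowed. A \textbf{share} is a
finite union of subintervals of edges, and its \textbf{connected pieces} are
its maximal path-connected subsets. We reserve the word \emph{component} for
the connected components of $G$.

Agents $A$ and $B$ have \textbf{valuations} $v_A$ and $v_B$, which are
non-atomic Borel probability measures on $G$. A \textbf{division} is a pair
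of shares $(\alpha,\beta)$ that cover $G$ and have only finitely many points
in common.

\begin{definition}
For $0\leq t\leq1$, a division $(\alpha,\beta)$ is a \textbf{weighted
consensus division} with entitlements $(t,1-t)$ if
$v_A(\alpha)=v_B(\alpha)=t$, and hence $v_A(\beta)=v_B(\beta)=1-t$.
\end{definition}

If $t$ is $0$ or $1$, giving the whole cake to one agent meets all the upper
bounds below. We therefore assume that $0<t<1$.

Fix a vertex, called the \textbf{root}, in each component of $G$. For a
vertex $w$, let $d(w)$ be the number of edges in a shortest path from the
root of its component to $w$. Direct every edge from a \textbf{tail} to a
\textbf{head} so that $d(\text{tail})\leq d(\text{head})$, breaking ties
arbitrarily.

\begin{definition}\label{height}
The \textbf{height} of the rooted cake $G$ is
$h=1+\max_e d(\text{tail of }e)$.
\end{definition}

For a rooted tree this is the usual height. If every component has radius at
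most $r$, then the roots can be chosen so that $d(w)\leq r$ for all $w$, and
then
\begin{equation}\label{radius}
h\leq r+1.
\end{equation}

For each vertex $w$ that is not a root, fix the last edge of a shortest path
from the root to $w$. This edge has head $w$, and we call it the
\textbf{parent} of every edge with tail $w$. Edges whose tail is a root have
no parent. Children, ancestors and descendants are defined accordingly, and
no edge counts as its own ancestor. Passing to the parent lowers
$d(\text{tail})$ by one, so every edge has at most $h-1$ ancestors.

\begin{definition}\label{tracing}
A \textbf{depth-first tracing} of $G$ is a list of its edges, one component
after another, in which every edge is followed immediately by all of its
descendants.
\end{definition}

To obtain one, number the edges component by component, write each edge as
the word consisting of its ancestors (oldest first) followed by itself, and
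sort these words as in a dictionary.

Fix such a list. Lay the edges end to end in this order, each from tail to
head, and close the result into a circle $\Theta$. Apart from finitely many
points, which have value zero, $\Theta$ and $G$ are the same set, so the
valuations pass to $\Theta$. By an \textbf{arc} we mean a closed arc of
$\Theta$ with distinct endpoints, read in the direction of the list.

\begin{remark}\label{arcs}
An arc consists of closed segments $\sigma_1,\dots,\sigma_k$ of positive
length, lying in cyclically consecutive edges $e_1,\dots,e_k$ of the list
(possibly with $e_k=e_1$). If $j>1$ then $\sigma_j$ starts at the tail of
$e_j$, and if $j<k$ then it ends at the head of $e_j$. The \textbf{share of
the arc} is the union of these segments in $G$. It has the same value as the
arc for each agent, and the shares of two complementary arcs form a division
of $G$. As in \cite{HP}, an agent owns a vertex exactly when one of her
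segments reaches it.
\end{remark}

\section{Circular cakes}\label{circle}

We begin with the two cuts. The statement is known \cite{SW,F,HP}. Our proof
uses the classical argument that a continuous periodic function has
horizontal chords of every length; see \cite{Bo,H} for results of this kind.

\begin{theorem}\label{twocuts}
For any two valuations on a circle and any $0<t<1$, there is an arc that both
agents value at $t$.
\end{theorem}

\begin{proof}
Identify the circle with $\mathbb{R}/\mathbb{Z}$. For $P\in\{A,B\}$, put
$F_P(x)=v_P([0,x])$ on $[0,1)$, and extend $F_P$ to $\mathbb{R}$ by
$F_P(x+1)=F_P(x)+1$. These functions are continuous and non-decreasing, so
for $u\in\mathbb{R}$ we may define
\[
c(u)=\min\{x: F_A(x)+F_B(x)=2u\},\qquad D(u)=F_A(c(u))-u .
\]
The function $c$ is strictly increasing and $c(u+1)=c(u)+1$, so $D$ has
period $1$. For $u<u'$, the increments of $F_A$ and $F_B$ from $c(u)$ to
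$c(u')$ are non-negative and add up to $2(u'-u)$. Hence
$|D(u')-D(u)|\leq u'-u$, and $D$ is continuous.

The difference $D(u+t)-D(u)$ is at most $0$ when $u$ maximises $D$, and at
least $0$ when $u$ minimises $D$. It therefore vanishes for some $u$. Along
the arc from $c(u)$ to $c(u+t)$, the function $F_A$ then increases by $t$ and
$F_A+F_B$ increases by $2t$, so both agents value this arc at $t$.
\end{proof}

\begin{remark}
The knife position $c(u)$ may jump, but only across cake that is worthless to
both agents, so the jump does not affect $D$. This is why we need no
counterpart of the modified knife motion in \cite[Section 2.1]{HP}.
\end{remark}

\section{Connected graphical cakes}\label{connected}

It remains to count the connected pieces in the share of an arc. The
following lemma does not assume that $G$ is connected, and it will serve for
Section~\ref{general} as well.

\begin{lemma}\label{count}
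Let $G$ be a rooted cake of height $h$ with a depth-first tracing. The share
of any arc has at most $h+1$ connected pieces in the component where the arc
starts, and at most one in every other component.
\end{lemma}

\begin{proof}
In the notation of Remark~\ref{arcs}, we claim that
\begin{center}
\emph{every connected piece contains $\sigma_1$, a root, or the head of an
ancestor of $e_1$.}
\end{center}
This suffices, because distinct connected pieces are disjoint, each component
has one root, and $e_1$ has at most $h-1$ ancestors, all in its own
component.

Let $\sigma_j$ be the first segment that lies in a given connected piece $C$.
If $j>1$, then $C$ contains the tail $w$ of $e_j$. If $w$ is not a root, then
it is the head of the parent $p$ of $e_j$. We cannot have $p=e_i$ with $i<j$,
since $\sigma_i$ would then end at $w$ and lie in $C$. So, reading the list
backwards from $e_j$, we reach $e_1$ before we reach $p$. Thus $e_1$ is
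listed between $p$ and its child $e_j$, and by Definition~\ref{tracing} it is
a descendant of $p$.
\end{proof}

\begin{theorem}\label{main}
For any valuations and entitlements of two agents, a connected rooted cake of
height $h$ has a weighted consensus division in which each share has at most
$h+1$ connected pieces. In particular, each share needs at most two connected
pieces for a star, at most $h+1$ for a tree of minimal height $h$, and at
most $r+2$ for a connected graph of radius $r$.
\end{theorem}

\begin{proof}
Apply Theorem~\ref{twocuts} to $\Theta$. Give the share of the resulting arc
to $A$ and the share of the complementary arc to $B$, and apply
Lemma~\ref{count} to each. For the particular cases, choose a root that
minimises the height and use \eqref{radius}.
\end{proof}

\begin{remark}
The bound $h+1$ for an interval in a linear arrangement of a tree is due to
Yuen and Suksompong \cite[Section 5]{YS}. Versions for a single cut appear in
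\cite[Lemma 4.21]{BESS} and \cite[Lemma 5.1]{HP}. In a consensus division one
share generally wraps around the end of the list, and so consists of two
intervals. Lemma~\ref{count} covers that share with no extra piece and no
extra case.
\end{remark}

\begin{remark}
The same proof shows that $2+\log_2 m$ connected pieces per agent suffice for
a connected graph with $m$ edges, whatever its radius. We use the heavy path
idea of Sleator and Tarjan \cite{ST}. Let $n(e)$ count $e$ together with its
descendants, and list the children of each edge in non-decreasing order of
$n$. In the proof of Lemma~\ref{count}, let $q$ be the child of $p$ that is
$e_1$ or an ancestor of $e_1$. It is listed before the child $e_j$, so
$n(p)>n(q)+n(e_j)\geq2n(q)$. Along the chain from $e_1$ through its
ancestors, $n$ increases and stays between $1$ and $m$. Hence at most
$\log_2 m$ ancestors can occur as $p$.
\end{remark}

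\section{General graphical cakes}\label{general}

The same division works when the cake has several components.

\begin{theorem}\label{disconnected}
Suppose that $G$ has $s$ components, each of radius at most $r$. For any
valuations and entitlements of two agents, there is a weighted consensus
division of one of the following kinds:
\begin{enumerate}[(i)]
\item $s-1$ components are each given whole to an agent, and each share has
at most $r+2$ connected pieces in the remaining component;
\item $s-2$ components are each given whole to an agent, and each share has
at most $r+3$ connected pieces in the remaining two components together.
\end{enumerate}
In particular, the two shares have at most $s+2r+4$ connected pieces in
total.
\end{theorem}

\begin{proof}
Choose the roots as in \eqref{radius}, and divide the cake by two
complementary arcs as in the proof of Theorem~\ref{main}. Let $G_A$ and $G_B$
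be the components in which these arcs start. The edges of each component are
consecutive on $\Theta$, and each cut is the start of one of the arcs, so
every other component goes whole to one agent.

If $G_A=G_B$, then Lemma~\ref{count} gives (i). Otherwise, it shows that each
agent has at most $r+2$ connected pieces in the component where her arc
starts and at most one in the component where the other arc starts, which
gives (ii). The totals are at most $(s-1)+2(r+2)$ and $(s-2)+2(r+3)$
respectively.
\end{proof}

\section{Tree cakes that need $2h+2$ pieces}\label{sharp}

Hanke and Pires show that their bound for trees is sharp when $h=1$, and ask
about greater heights \cite[Example 4.2 and Remark 5.4]{HP}. We conclude by
showing that it is sharp for every height. The idea of placing all the value
on the leaf edges of a tree with odd branching comes from the lower bounds
for proportional division in \cite{BESS}. Here we use one such tree for each
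agent.

\begin{theorem}
For every $h\geq1$ there are a tree of minimal height $h$ and two valuations
such that every weighted consensus division with $t=\frac12$ has at least
$2h+2$ connected pieces in total.
\end{theorem}

\begin{proof}
Put $b=4h+1$. Take two complete $b$-ary trees $T_A$ and $T_B$ of height $h$,
and identify their roots to a single vertex $R$. The resulting tree has
diameter $2h$, so its minimal height is $h$. Agent $P\in\{A,B\}$ spreads the
value $b^{-h}$ uniformly over each of the $b^h$ leaf edges of $T_P$.

Let $(\alpha,\beta)$ be a weighted consensus division with $t=\frac12$.
Taking closures changes no value, keeps the intersection finite and does not
increase the number of connected pieces, so we may assume that both shares
are closed. Put $S=\alpha\cap\beta$. Any connected set that avoids $S$ then
lies in just one share.

If we subdivide the tree at the points of $S$, the shares become subforests
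that partition the edges and have exactly the vertices in $S$ in common. The
number of connected pieces of a forest is its number of vertices minus its
number of edges. Hence the two shares have $|S|+1$ connected pieces in total.

Suppose, for a contradiction, that $|S|\leq2h$. Fix $P\in\{A,B\}$. We make
two claims about the original, unsubdivided tree $T_P$.

\smallskip
\noindent\underline{Claim (i):} \emph{$S$ contains an interior point of a
leaf edge of $T_P$.} Otherwise $v_P(\alpha)=\frac12$ would be an integer
multiple of $b^{-h}$, which is impossible because $b$ is odd.

\smallskip
\noindent\underline{Claim (ii):} \emph{For each $0\leq i<h$, the set $S$
contains a vertex of $T_P$ at distance $i$ from $R$.} Otherwise each such
vertex has a single owner. Below it hang $b$ branches, each consisting of an
edge and everything beneath that edge, and each worth $b^{-i-1}$ to $P$. If
every branch went to the owner of its top vertex, then $P$ would value the
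share of $A$ at $jb^{-i}$ for some integer $j$. This allocation agrees with
$(\alpha,\beta)$ on every branch that avoids $S$. At most $2h$ branches meet
$S$, since branches overlap only in their top vertices, which are not in $S$.
Therefore
\[
\left|\tfrac12-jb^{-i}\right|\leq 2h\,b^{-i-1}<\tfrac12\,b^{-i}.
\]
This says that $|b^i-2j|<1$, which is again impossible because $b$ is odd.

\smallskip
By the two claims, $S$ contains $R$ and at least $h$ further points in each
of $T_A$ and $T_B$, contradicting $|S|\leq2h$. Hence $|S|+1\geq2h+2$.
\end{proof}

\begin{thebibliography}{BESS}

\bibitem[Au]{Au}
A.\ Austin, ``Sharing a cake'', \textit{The Mathematical Gazette}
\textbf{66(437)} (1982): 212--215.

\bibitem[BESS]{BESS}
X.\ Bei, E.\ Elkind, E.\ Segal-Halevi, W.\ Suksompong, ``Dividing a graphical
cake'', \textit{SIAM Journal on Discrete Mathematics} \textbf{39(1)} (2025).

\bibitem[Bo]{Bo}
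R.\ Boas, \textit{A Primer of Real Functions}, Carus Mathematical Monographs
\textbf{13}, Mathematical Association of America (1960).

\bibitem[F]{F}
D.\ Fischer, ``Consensus division of a cake'', \textit{Mathematics Stack
Exchange} (2015). \texttt{https://math.stackexchange.com/q/1335267}

\bibitem[HP]{HP}
J.\ Hanke, A.\ R.\ Pires, ``Connectedness in weighted consensus division of
graphical cakes between two agents'', arXiv:2312.12260.

\bibitem[H]{H}
H.\ Hopf, ``\"Uber die Sehnen ebener Kontinuen und die Schleifen
geschlossener Wege'', \textit{Commentarii Mathematici Helvetici} \textbf{9}
(1936): 303--319.

\bibitem[ST]{ST}
D.\ Sleator, R.\ Tarjan, ``A data structure for dynamic trees'',
\textit{Journal of Computer and System Sciences} \textbf{26(3)} (1983):
362--391.

\bibitem[SW]{SW}
W.\ Stromquist, D.\ Woodall, ``Sets on which several measures agree'',
\textit{Journal of Mathematical Analysis and Applications} \textbf{108}
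(1985): 241--248.

\bibitem[YS]{YS}
S.\ M.\ Yuen, W.\ Suksompong, ``Approximate envy-freeness in graphical cake
cutting'', \textit{Proceedings of the Thirty-Second International Joint
Conference on Artificial Intelligence} (2023): 2923--2930. Full version:
arXiv:2304.11659.

\end{thebibliography}
\end{document}
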